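\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Convergence and Sharp Complexity of a Regularized Limited Memory Subspace Minimization Conjugate Gradient Method without a Lipschitz Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Liu and Liu proved that the gradients generated by their method RL\_SMCG tend to zero if the objective is bounded below and has a Lipschitz gradient. We analyze the same method when the gradient is only uniformly continuous, so that the angle condition behind their proof is not available. The lower limit of the gradient norms is always zero. The full limit is zero if the gradient is Lipschitz where it is small, or if the objective is convex, or if the curvature condition of the line search is two-sided and the largest regularization parameter lies below the threshold of the quasi-Newton update. For every non-Lipschitz concave modulus of continuity, counterexamples show that both parts of the last condition are necessary. For a $\nu$-H\"older gradient with constant $L$, we show that the worst-case number of iterations needed to reach gradient norm $\eps$ has the exact order $(L/\eps)^{2/\nu}$.
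\end{abstract}

\section{Introduction}

We study the problem
\[
\min_{x\in\R^n} f(x),
\]
in which $f$ has a continuous gradient $g$ on $\R^n$.

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Vector norms are Euclidean, matrix norms are spectral, and the $e_i$ are coordinate vectors.

A nonlinear conjugate gradient (CG) method moves from $x_k$ along $d_k=-g_k+\beta_kd_{k-1}$. The Hestenes--Stiefel (HS) choice \cite{HS} is $\beta_k=g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$. Yuan and Stoer \cite{YS} proposed to obtain $d_k$ instead by minimizing a model of $f$ over $\mathrm{span}\{g_k,s_{k-1}\}$. Such subspace minimization CG (SMCG) methods were developed further in \cite{DK16,LL,ZLL}. Hager and Zhang \cite{HZ} used a few stored directions to detect and repair the loss of orthogonality in CG, and this idea was taken up in \cite{LLD,LDL}.

The method RL\_SMCG of Sun, Liu and Liu \cite{SLL} alternates between SMCG iterations and regularized quasi-Newton (RQN) iterations in the stored subspace. Their main result \cite[Theorem 1]{SLL} is that $\|g_k\|\to0$ if $f$ is bounded below and $g$ is Lipschitz continuous on a neighborhood of the initial level set. It has three limitations.

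(i) It excludes many continuously differentiable objectives, for example those with terms $|e_i^Tx|^p$, $1<p<2$.

(ii) Its proof bounds the angle between $d_k$ and $-g_k$ through the Lipschitz constant $L$. The HS and RQN iterations bound the curvature $s_k^Ty_k/\|s_k\|^2$ only from below, so this argument has no counterpart without $L$.

(iii) No iteration bound is stated. The $O(\eps^{-2})$ bound that can be extracted from the proof contains a power of $L$ whose exponent is proportional to the reset period of the quasi-Newton matrix.

Convergence without a Lipschitz gradient is known for some methods designed for that purpose. Li, Ni and Zhang \cite{LNZ} obtained it for a CG method with a modified parameter. The closest work is that of Mannel \cite{Man}. For a modified L-BFGS method he proved that $g_k\to0$ if $g$ is uniformly continuous, and that cluster points are stationary if $g$ is continuous. He strengthens the cautious test of Li and Fukushima \cite{LF} so that it also bounds $s_k^Ty_k/\|y_k\|^2$ from below, which restores a bound on the angle in terms of $\|g_k\|$. For the one-sided test he assumes a Lipschitz gradient \cite[Section 3.3]{Man}.

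Bounds of order $\eps^{-2}$ are known in the Lipschitz case for nonmonotone gradient-related methods \cite{CST,GS} and for CG methods whose restarts control the direction \cite{CR,MMMC}. For $\nu$-H\"older gradients, gradient descent and regularization methods need $O(\eps^{-1-1/\nu})$ iterations \cite{Yas,CGT17}. These results do not apply to RL\_SMCG once $g$ fails to be Lipschitz.

We add no safeguard to the directions of RL\_SMCG, and we prove the following.
\begin{enumerate}
\item If $g$ is uniformly continuous on the level set, then $\liminf\|g_k\|=0$. Moreover, $\|g_k\|\to0$ if $g$ is Lipschitz on the set where it is small, which contains the theorem of \cite{SLL}. For convex $f$ no Lipschitz condition is needed (Theorem \ref{th:main}).
\item For nonconvex $f$ no Lipschitz condition is needed either, provided that the curvature condition of the line search is two-sided and $\mu_{\max}<\upsilon$. Here $\mu_{\max}$ is the largest regularization parameter and $\upsilon$ is the update threshold (Theorems \ref{th:main} and \ref{th:cluster}). Both requirements are necessary, for every non-Lipschitz concave modulus (Theorem \ref{th:iff}).
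\item For $\nu$-H\"older gradients, $0<\nu\le1$, the dimension-free worst-case iteration count has the exact order $(L/\eps)^{2/\nu}$ (Theorems \ref{th:upper} and \ref{th:lower}). In particular, the true dependence on a large Lipschitz constant is quadratic.
\end{enumerate}

Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:conv} contains the convergence and complexity analysis, and Section \ref{sec:ex} gives the examples which show that it is sharp. Section \ref{sec:end} concludes.

\section{The Algorithm RL\_SMCG}\label{sec:alg}

We recall from \cite{SLL} the search directions and the line search, and then sort the iterations into three types.

\subsection{Direction Selection}

\subsubsection{SMCG iteration}
The method starts with $d_0=-g_0$. Let $0<\xi_1\le\xi_2$ and $0\le\xi_3<1$. For $k\ge1$ abbreviate $s=s_{k-1}$ and $y=y_{k-1}$. If
\begin{equation}\label{test1}
\xi_1\le \frac{s^Ty}{\|s\|^2}\le\frac{\|y\|^2}{s^Ty}\le\xi_2,
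\end{equation}
then $d_k$ minimizes a quadratic or a cubic model. For both models it is a positive multiple of
\begin{equation}\label{model}
\tilde d_k=\big(g_k^Ty\,g_k^Ts-s^Ty\|g_k\|^2\big)g_k+\big(g_k^Ty\|g_k\|^2-\rho_kg_k^Ts\big)s,
\qquad \rho_k=\frac{3\|y\|^2\|g_k\|^2}{2s^Ty}.
\end{equation}
If \eqref{test1} fails but
\begin{equation}\label{test2}
|g_k^Ty\,g_k^Ts|\le\xi_3\,s^Ty\,\|g_k\|^2\quad\text{and}\quad s^Ty\ge\xi_1\|s\|^2,
\end{equation}
then the HS direction $d_k=-g_k+(g_k^Ty/s^Ty)s$ is taken. If both tests fail, or if a restart is requested, then $d_k=-g_k$.

\subsubsection{RQN iteration}
Let $0<\tilde\eta_0<\tilde\eta_1<1$. After an SMCG iteration, let the columns of $Z$ be an orthonormal basis of the span of the last $m$ directions. An RQN phase begins at $x_k$ if $\|Z^Tg_k\|^2\ge(1-\tilde\eta_0^2)\|g_k\|^2$. The method returns to the SMCG iteration as soon as $\|Z^Tg_k\|^2\le(1-\tilde\eta_1^2)\|g_k\|^2$. During the phase,
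\[
d_k=-ZH_kZ^Tg_k .
\]
Put $\hat s_k=Z^Ts_k$, $\bar y_k=Z^Ty_k+\mu_{k+1}\hat s_k$ and $V_k=I-\bar y_k\hat s_k^T/\hat s_k^T\bar y_k$. With a threshold $\upsilon>0$ and a period $l$, the regularized BFGS update reads, in inverse form,
\begin{equation}\label{update}
H_{k+1}=\begin{cases}
V_k^TH_kV_k+\dfrac{\hat s_k\hat s_k^T}{\hat s_k^T\bar y_k},&\text{if } k\not\equiv0 \pmod l\ \text{ and }\ \hat s_k^T\bar y_k\ge\upsilon\|\hat s_k\|^2,\\[2mm]
I,&\text{otherwise.}
\end{cases}
\end{equation}
The regularization parameter starts in $[\mu_{\min},\mu_{\max}]$, where $\mu_{\min}>0$. If $\|s_k\|^2$ exceeds a constant $\hat\tau>0$, the value zero is used. Otherwise
\begin{equation}\label{mu}
\mu_{k+1}=\begin{cases}\max\{\mu_{\min},\sigma_1\mu_k\},&\text{if }\pi_k\ge\sigma_3,\\ \min\{\mu_{\max},\sigma_2\mu_k\},&\text{otherwise,}\end{cases}
\qquad
\pi_k=\frac{f_k-f(x_k+\alpha_kd_k)}{-\alpha_k(1-\alpha_k/2)\,g_k^Td_k},
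\end{equation}
where $\alpha_k$ is the stepsize, $\sigma_1,\sigma_3\in(0,1]$ and $\sigma_2>1$. Section \ref{sec:conv} uses only that $0\le\mu_k\le\mu_{\max}$.

\subsection{Line Search and Acceleration}

The line search returns a point $z=x_k+\alpha_kd_k$. An acceleration procedure may then rescale the step. It is tried only if $|g(z)^T(z-x_k)|\ge\varsigma$ for a constant $\varsigma>0$, and its result is kept only if it also passes the line search tests. So the final step $s_k$ is a positive multiple of $d_k$. Define the \emph{predicted decrease} and the \emph{slope} by
\[
D_k=-g_k^Ts_k,\qquad a_k=\frac{D_k}{\|s_k\|}=\frac{-g_k^Td_k}{\|d_k\|}.
\]
With $0<\delta_{\min}\le\delta_k<1$ and $0<\sigma<1$, the generalized nonmonotone Wolfe conditions are
\begin{align}
f_{k+1}&\le C_k-Q_{k+1}\delta_kD_k,\label{W1}\\
g_{k+1}^Ts_k&\ge-\sigma D_k.\label{W2}
\end{align}
The reference values are of Zhang--Hager type \cite{ZH}: $C_0=f_0$, $Q_1=2$, $C_1=\min\{C_0,f_1+1\}$, and
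\begin{equation}\label{C}
Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k+\frac{f_{k+1}-C_k}{Q_{k+1}}\qquad(k\ge1).
\end{equation}
Here $\eta_k=1$ if $k>100$ and $C_k-f_{k+1}>0.95|C_k|$, and $\eta_k=0.9$ otherwise. Where we say so, we also impose
\begin{equation}\label{W3}
g_{k+1}^Ts_k\le\bar\sigma D_k
\end{equation}
with a constant $\bar\sigma$, which may be arbitrarily large. The strong Wolfe condition is the case $\bar\sigma=\sigma$.

\subsection{Runs and Types of Iterations}

A \emph{run} is a finite or infinite sequence of iterates with $g_k\neq0$ that obeys the rules above. As in the convergence analysis of \cite{SLL}, any step satisfying \eqref{W1} and \eqref{W2} is admissible, so the initial trial stepsize plays no role.

\begin{remark}
Some details are left open in \cite{SLL}, and we fix them as follows. Each RQN phase starts with $H_k=I$ and keeps its basis $Z$. A restart is permitted at any SMCG iteration. We take $\xi_3<1$, which the descent lemma of \cite{SLL} also requires.
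\end{remark}

An iteration is an \emph{HS iteration} if it uses the HS direction. It is an \emph{update iteration} if it is an RQN iteration whose matrix comes from the first line of \eqref{update}. All others are \emph{base iterations}: they use $-g_k$, a positive multiple of \eqref{model}, or $-ZZ^Tg_k$. By \eqref{update}, every maximal string of consecutive update iterations has length at most $l-1$ and directly follows a base iteration.

\section{Convergence Analysis}\label{sec:conv}

Let $\Lv=\{x:f(x)\le f_0\}$.

\begin{assumption}\label{ass}
(i) There is $\Delta<\infty$ with $f_0-\inf f\le\Delta$. (ii) The gradient is uniformly continuous on $\Lv$, that is,
\[
\omega_\Lv(t):=\sup\{\|g(x)-g(x')\|:\ x,x'\in\Lv,\ \|x-x'\|\le t\}\to0\quad\text{as }t\downarrow0 .
\]
\end{assumption}

Both parts hold automatically when $\Lv$ is bounded.

\subsection{Properties of the Search Directions}

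The next three lemmas do not use Assumption \ref{ass}. They show, by induction on $k$, that $a_k>0$ for all $k$. We shall often use that \eqref{W2} implies
\begin{equation}\label{curv}
(1-\sigma)a_k\le s_k^Ty_k/\|s_k\|\le\|y_k\| .
\end{equation}

\begin{lemma}\label{lem:base}
At a base iteration, $a_k\ge c_0\|g_k\|$, where $c_0=\min\{\xi_1/(14\xi_2),\,(1-\tilde\eta_1^2)^{1/2}\}$.
\end{lemma}

\begin{proof}
The slopes of $-g_k$ and $-ZZ^Tg_k$ are $\|g_k\|$ and $\|Z^Tg_k\|$, and $\|Z^Tg_k\|\ge c_0\|g_k\|$ throughout an RQN phase. For \eqref{model}, the arithmetic-geometric mean inequality gives $2|g_k^Ty\,g_k^Ts|\,\|g_k\|^2\le\frac23s^Ty\|g_k\|^4+\rho_k(g_k^Ts)^2$. Hence
\[
-g_k^T\tilde d_k=s^Ty\|g_k\|^4-2g_k^Ty\,g_k^Ts\|g_k\|^2+\rho_k(g_k^Ts)^2\ge\tfrac13s^Ty\|g_k\|^4 .
\]
The number $K=\|s\|\|y\|/s^Ty$ satisfies $1\le K^2\le\xi_2/\xi_1$ by \eqref{test1}, and
\[
\|\tilde d_k\|\le(1+2K+\tfrac32K^2)\,s^Ty\|g_k\|^3\le\tfrac92K^2s^Ty\|g_k\|^3 .
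\]
Dividing the two estimates proves the claim.
\end{proof}

The following is the matrix estimate of \cite[Lemma 1]{SLL}, restricted to the pairs that enter the current matrix.

\begin{lemma}\label{lem:update}
Let $k$ be an update iteration and let $j$ be the last base iteration before it. If $\|y_i\|\le\Lambda\|s_i\|$ for $j\le i<k$, then
\[
a_k\ge c_0M^{-7l}\|g_k\|,\qquad M=2+\Lambda+\mu_{\max}+1/\upsilon .
\]
\end{lemma}

\begin{proof}
Put $X=\Lambda+\mu_{\max}$. For $j\le i<k$ we have $\|\hat s_i\|=\|s_i\|$, $\|\bar y_i\|\le X\|s_i\|$ and $\hat s_i^T\bar y_i\ge\upsilon\|s_i\|^2$. So the matrices are positive definite, and $\|V_i\|\le1+X/\upsilon\le(M-1)^2$. The inverse and the direct form of the BFGS update give
\begin{align*}
\|H_{i+1}\|&\le(M-1)^4\|H_i\|+1/\upsilon\le M^4\max\{1,\|H_i\|\},\\
\|H_{i+1}^{-1}\|&\le\|H_i^{-1}\|+X^2/\upsilon\le M^3\max\{1,\|H_i^{-1}\|\}.
\end{align*}
Since $H_j=I$ and $k-j<l$, we obtain $a_k\ge\|Z^Tg_k\|/(\|H_k\|\|H_k^{-1}\|)\ge c_0M^{-7l}\|g_k\|$.
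\end{proof}

The next lemma replaces the angle condition. That a short step pulls the HS direction back toward $-g_k$ is the idea behind Property~$(*)$ of Gilbert and Nocedal \cite{GN}. We use in addition that, because of \eqref{test2}, the slope accumulates the distance travelled.

\begin{lemma}\label{lem:HS}
Let $c_1=2/\big((1-\xi_3)\min\{1-\sigma,\xi_1\}\big)$. At an HS iteration with $\|g_k\|\ge\eps>0$,
\begin{equation}\label{rec}
0<\frac1{a_k}\le\frac{c_1}{\eps}\Big(1+\frac{\|y_{k-1}\|}{a_{k-1}+\|s_{k-1}\|}\Big).
\end{equation}
If also $\|y_{k-1}\|\le\eps/(4c_1)$, then
\begin{equation}\label{double}
a_k\ge\min\Big\{\frac{\eps}{2c_1},\ 2\big(a_{k-1}+\|s_{k-1}\|\big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{test2}, $-g_k^Td_k\ge(1-\xi_3)\|g_k\|^2$. Also $\|d_k\|\le\|g_k\|(1+\|y\|\|s\|/s^Ty)$. Averaging the lower bounds in \eqref{curv} and \eqref{test2} gives
\[
s^Ty/\|s\|\ge\tfrac12\min\{1-\sigma,\xi_1\}\,(a_{k-1}+\|s\|).
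\]
These three inequalities yield \eqref{rec}. Under the additional hypothesis, $1/a_k\le c_1/\eps+1/(4(a_{k-1}+\|s\|))$. A sum of two terms is at most twice the larger one, and \eqref{double} follows.
\end{proof}

\subsection{Global Convergence}

In this subsection runs are infinite, except that Lemma \ref{lem:sum}(i) holds for finite runs too. The argument for $a_k\to0$ below is classical; see \cite{Wol} and \cite[Lemma 4.8]{Man}.

\begin{lemma}\label{lem:sum}
(i) We have $f_k\le C_k\le f_0$ for all $k$. Under Assumption \ref{ass}(i), $\sum_kD_k\le2\Delta/\delta_{\min}$.

(ii) Under Assumption \ref{ass}, $a_k\to0$ and $\Gamma:=\sup_{\Lv}\|g\|<\infty$.
\end{lemma}

\begin{proof}
(i) By \eqref{W1}, $\delta_{\min}D_0\le f_0-f_1$, and so $f_1\le C_1\le f_0$. For $k\ge1$, \eqref{W1} and \eqref{C} give $f_{k+1}\le C_{k+1}\le C_k-\delta_{\min}D_k$. Now sum over $k$.

(ii) If $a_k\ge a>0$ along a subsequence, then $\|s_k\|=D_k/a_k\to0$ along it. Thus $y_k\to0$ along it, contrary to \eqref{curv}.

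Choose $t_0>0$ with $\omega_\Lv(t_0)\le1$. Let $x\in\Lv$ with $\|g(x)\|>1$, and put $\phi(t)=f(x-tg(x)/\|g(x)\|)$. At every $t\in[0,t_0]$ with $\phi(t)\le\phi(0)$ we have $\phi'(t)\le1-\|g(x)\|<0$. Hence $\phi$ cannot return to the value $\phi(0)$ in $(0,t_0]$, and the bound on $\phi'$ holds on the whole interval. It follows that $(\|g(x)\|-1)t_0\le\Delta$.
\end{proof}

\begin{lemma}\label{lem:limsup}
Let Assumption \ref{ass} hold. Let $\gamma^*$ be the upper limit of $\|g_k\|$ over the iterations that are not HS iterations, with $\gamma^*=0$ if there are finitely many of them. Then $\limsup_{k\to\infty}\|g_k\|=\gamma^*$.
\end{lemma}

\begin{proof}
Fix $\eps>\gamma^*$ and choose $r>0$ with $\omega_\Lv(r)\le\eps/(4c_1)$. Every large $k$ with $\|g_k\|\ge\eps$ is an HS iteration. If $\|s_{k-1}\|>r$, then \eqref{rec} gives $a_k\ge\eps/(c_1(1+2\Gamma/r))$, which is impossible for large $k$ because $a_k\to0$. So \eqref{double} applies, and for large $k$ the minimum in it is the second term. Thus there is $k_0$ such that
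\begin{equation}\label{double2}
a_k\ge2\big(a_{k-1}+\|s_{k-1}\|\big)\qquad\text{whenever }k\ge k_0\text{ and }\|g_k\|\ge\eps .
\end{equation}
Since $0<a_k\to0$, the slopes cannot double forever, and some $j_0\ge k_0$ has $\|g_{j_0}\|<\eps$.

Let $k>j_0$ with $\|g_k\|\ge\eps$, and let $j<k$ be the last index with $\|g_j\|<\eps$. By \eqref{double2}, $\|s_{i-1}\|\le a_i-a_{i-1}$ for $j<i\le k$, so $\|x_k-x_j\|\le a_k$. Therefore $\|g_k\|\le\eps+\omega_\Lv(a_k)$ for all $k>j_0$. Let $k\to\infty$ and then $\eps\downarrow\gamma^*$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, every infinite run of RL\_SMCG satisfies $\liminf_{k\to\infty}\|g_k\|=0$. Moreover,
\begin{equation}\label{lim}
\lim_{k\to\infty}\|g_k\|=0
\end{equation}
if and only if the update iterations are finite in number or $y_{k-1}\to0$ as $k$ runs through them. Each of the following conditions implies \eqref{lim}.
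\begin{itemize}
\item[(A)] For some $\gamma>0$, $g$ is Lipschitz continuous on $\{x\in\Lv:\|g(x)\|\le\gamma\}$.
\item[(B)] $\mu_{\max}<\upsilon$, and \eqref{W3} holds at the RQN iterations for some $\bar\sigma<\infty$.
\item[(C)] $f$ is convex, and $g$ is uniformly continuous on $\{x:\mathrm{dist}(x,\Lv)\le1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
If there are finitely many base iterations, then there are finitely many update iterations, and Lemma \ref{lem:limsup} gives \eqref{lim}. So assume that there are infinitely many. By Lemmas \ref{lem:base} and \ref{lem:sum}, $g_k\to0$ along them, which proves the first claim.

The stated criterion is clearly necessary for \eqref{lim}. Conversely, let $k$ be an update iteration and $j$ the last base iteration before it. Then $\|g_k\|\le\|g_j\|+\sum_{i=j+1}^k\|y_{i-1}\|$, and the sum runs over fewer than $l$ update iterations. So the criterion gives $\gamma^*=0$, and Lemma \ref{lem:limsup} gives \eqref{lim}.

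(A) Let $L$ be the Lipschitz constant. Choose $r>0$ with $\omega_\Lv(r)\le\gamma/2$ and put $\Lambda=\max\{L,2\Gamma/r\}$. If $\|g_i\|\le\gamma/2$, then $\|y_i\|\le\Lambda\|s_i\|$. Indeed, either $\|s_i\|\le r$ and hence $\|g_{i+1}\|\le\gamma$, or $\|s_i\|>r$ and $\|y_i\|\le2\Gamma$.

Take $M$ from Lemma \ref{lem:update}. Consider a base iteration $j$ so late that $M^{7l}a_k/c_0\le\gamma/2$ for all $k\ge j$. Then $\|g_j\|\le\gamma/2$. By induction, Lemma \ref{lem:update} gives $\|g_k\|\le M^{7l}a_k/c_0\le\gamma/2$ throughout the string of update iterations that follows $j$. Since $a_k\to0$, we get $\gamma^*=0$.

(B) At an update iteration $k$, the step $s_{k-1}$ lies in the range of $Z$. So \eqref{update} and \eqref{W3} give
\begin{equation}\label{short}
(\upsilon-\mu_{\max})\|s_{k-1}\|^2\le s_{k-1}^Ty_{k-1}\le(1+\bar\sigma)D_{k-1}.
\end{equation}
Hence $s_{k-1}\to0$ and $y_{k-1}\to0$ along the update iterations.

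(C) The function $\phi_k(x)=f(x)-f_k-g_k^T(x-x_k)$ is nonnegative. The numbers $E_k=\phi_k(x_{k+1})=f_{k+1}-f_k+D_k$ have bounded partial sums by Lemma \ref{lem:sum}, so $E_k\to0$. Let $\tilde\omega$ be the modulus of continuity of $g$ on the set in (C). Since $\nabla\phi_k(x_{k+1})=y_k$, for $y_k\ne0$ and $0<t\le1$ we have
\[
0\le\phi_k\big(x_{k+1}-ty_k/\|y_k\|\big)\le E_k-t\|y_k\|+t\tilde\omega(t).
\]
Thus $\limsup\|y_k\|\le\tilde\omega(t)$ for every such $t$, and $y_k\to0$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem 1]{SLL} imply Assumption \ref{ass} and (A). If $\Lv$ is bounded, then by compactness (A) holds as soon as $g$ is Lipschitz near each stationary point in $\Lv$, and (C) reduces to convexity.
\end{remark}

If \eqref{W3} is imposed at every iteration, the argument can be localized, and uniform continuity is no longer needed.

\begin{theorem}\label{th:cluster}
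Let $f$ be continuously differentiable and bounded below. Suppose that $\mu_{\max}<\upsilon$ and that \eqref{W3} holds for all $k$ with some $\bar\sigma<\infty$. Then every cluster point of a run is stationary.
\end{theorem}

\begin{proof}
At HS iterations, \eqref{short} holds with $\xi_1$ in place of $\upsilon-\mu_{\max}$. Hence $s_{k-1}\to0$ along all iterations that are not base iterations.

Suppose that $x^*$ is a cluster point and $\|g\|\ge\eps>0$ on the closed ball $U$ with center $x^*$ and radius $2r$. Since $g$ is uniformly continuous on a neighborhood of $U$, the proof of Lemma \ref{lem:sum}(ii) shows that $a_k\to0$ along the indices with $x_k\in U$. By Lemma \ref{lem:base}, there is therefore $k_0$ such that no $k\ge k_0$ with $x_k\in U$ is a base iteration, and every such $k$ satisfies
\[
a_k<\min\{r/2,\ \eps/(2c_1)\},\qquad\|s_{k-1}\|\le r/(2l),\qquad\|y_{k-1}\|\le\eps/(4c_1).
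\]
If such a $k$ is an HS iteration, then $a_k\ge2(a_{k-1}+\|s_{k-1}\|)$ by \eqref{double}.

Take $k>k_0$ with $\|x_k-x^*\|\le r$, and suppose that $x_i,\dots,x_k\in U$ for some $i$ with $k_0<i\le k$. None of $i,\dots,k$ is a base iteration, so they consist of fewer than $l$ update iterations followed by HS iterations, where either group may be empty. The steps leading to the first group have total length at most $r/2$. By telescoping, those leading to the second have total length at most $a_k\le r/2$. Hence $x_{i-1}\in U$.

By backward induction $x_{k_0},\dots,x_k\in U$, and $k$ can be taken arbitrarily large. So every $i\ge k_0+l$ is an HS iteration with $x_i\in U$. The slopes then double forever, which contradicts $a_i<r/2$.
\end{proof}

\subsection{Iteration Complexity}

Now suppose that, for some $\nu\in(0,1]$ and $L>0$,
\begin{equation}\label{holder}
\|g(x)-g(x')\|\le L\|x-x'\|^\nu\qquad(x,x'\in\Lv).
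\end{equation}
For $\eps>0$ put $R=(\eps/L)^{1/\nu}$ and $\kappa=\eps/R$. If $\nu=1$ then $\kappa=L$, and if $\nu<1$ then $\kappa\to\infty$ as $\eps\downarrow0$.

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass}(i) and \eqref{holder} hold. If a run performs the iterations $0,\dots,N-1$ and $\|g_k\|>\eps$ at each of them, then
\[
N\le C\Delta\Big[\Big(\frac L\eps\Big)^{2/\nu}+\frac1\eps\Big(\frac L\eps\Big)^{1/\nu}\Big]=\frac{C\Delta(1+\kappa)}{\eps R}.
\]
The constant $C$ depends only on $\nu$ and the parameters of the algorithm.
\end{theorem}

\begin{proof}
All indices below are smaller than $N$. The constants $C,p,p',p''$ depend only on $\nu$ and the parameters.

\emph{(i) The number of base and update iterations.} By \eqref{curv} and \eqref{holder},
\begin{equation}\label{steplow}
\|s_k\|\ge R\big((1-\sigma)a_k/\eps\big)^{1/\nu}.
\end{equation}
With Lemma \ref{lem:base}, this gives $D_k\ge\eps R/C$ at base iterations. By Lemma \ref{lem:sum} their number $N_0$ is at most $C\Delta/(\eps R)$. Base and update iterations together number at most $lN_0$.

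\emph{(ii) Their slopes.} We claim that, for some $p$,
\begin{equation}\label{poly}
a_k\ge\eps(2+\kappa)^{-p}\quad\text{at all base and update iterations.}
\end{equation}
For base iterations this follows from Lemma \ref{lem:base}. Let $k$ be an update iteration, let $j$ be the last base iteration before it, and suppose that $a_i\ge\eps(2+\kappa)^{-p'}$ for $j\le i<k$. By \eqref{holder} and \eqref{steplow},
\[
\frac{\|y_i\|}{\|s_i\|}\le\kappa\Big(\frac{\|s_i\|}{R}\Big)^{\nu-1}\le\kappa\Big(\frac{(2+\kappa)^{p'}}{1-\sigma}\Big)^{(1-\nu)/\nu}.
\]
Constant factors can be absorbed into powers of $2+\kappa$. So Lemma \ref{lem:update} gives $a_k\ge\eps(2+\kappa)^{-p''}$ with an exponent $p''\ge p'$ determined by $p'$. Fewer than $l$ repetitions prove \eqref{poly}.

\emph{(iii) HS iterations.} Put
\[
r=R\Big(\frac{1-\sigma}{4c_1}\Big)^{1/\nu},\qquad b=\min\Big\{\frac{\eps}{2c_1},\,2r\Big\},
\]
and enlarge $p$ so that $b\ge\eps(2+\kappa)^{-p}$. Call a step \emph{long} if its length exceeds $r$, and \emph{short} otherwise. A short step $s_i$ has $\|y_i\|\le(1-\sigma)\eps/(4c_1)$, and hence $a_i\le\eps/(4c_1)$ by \eqref{curv}. A long step has $\|y_i\|/\|s_i\|\le Lr^{\nu-1}\le\eps/(4c_1r)$. Therefore, at an HS iteration $k$, Lemma \ref{lem:HS} gives
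\begin{equation}\label{two}
a_k\ge2a_{k-1}\ \text{ if $s_{k-1}$ is short},\qquad a_k\ge b\ \text{ if $s_{k-1}$ is long}.
\end{equation}

There are at most $N_0$ maximal strings of consecutive HS iterations, because a base iteration occurs before the first string and between any two strings. Cut each string into pieces after every iteration whose step is long. Consider a piece $i,\dots,i+q-1$. By \eqref{poly} and \eqref{two}, $a_i\ge\eps(2+\kappa)^{-p}$, and the slope at least doubles from each index of the piece to the next. If $q\ge2$, the step $s_{i+q-2}$ is short, so $2^{q-2}a_i\le\eps$. Thus every piece satisfies
\[
q\le2+p\log_2(2+\kappa).
\]
We use this bound for the first and the last piece of each string. Every other piece follows a long step and ends with a long step, so
\[
D_{i+q-1}\ge2^{q-1}br\ge q\,br .
\]
By Lemma \ref{lem:sum}, the lengths of these pieces add up to at most $2\Delta/(\delta_{\min}br)$. Altogether,
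\[
N\le N_0\big(l+4+2p\log_2(2+\kappa)\big)+\frac{2\Delta}{\delta_{\min}br}\le\frac{C\Delta(1+\kappa)}{\eps R}. \qedhere
\]
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

In this section we first prescribe points, values and gradients that obey the rules of Section \ref{sec:alg}, and then fit a function to them. This way of building examples is standard; see \cite{Pow,Dai,CGT10}.

Fix a smooth function $\zeta:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$, and put $\chi(x)=\zeta(\|x\|^2)$.

\begin{lemma}\label{lem:bump}
Consider a locally finite family of disjoint open balls with centers $z_i$ and radii $r_i$. Given $\varphi_i\in\R$ and $v_i\in\R^n$, put $A_i=|\varphi_i|/r_i+\|v_i\|$ and
\[
\Phi(x)=\sum_i\chi\Big(\frac{x-z_i}{r_i}\Big)\big(\varphi_i+v_i^T(x-z_i)\big).
\]
Then $\Phi$ is smooth, $|\Phi|\le\sup_iA_ir_i$, and $\Phi(x)=\varphi_i+v_i^T(x-z_i)$ for $\|x-z_i\|\le r_i/2$. With a constant $c_*$ depending only on $\zeta$,
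\[
\|\nabla\Phi(x)-\nabla\Phi(x')\|\le c_*\sup_iA_i\min\{1,\|x-x'\|/r_i\}.
\]
\end{lemma}

\begin{proof}
The first three claims are immediate. By the product rule, the gradient and the Hessian of the $i$th term are bounded by constant multiples of $A_i$ and $A_i/r_i$. At most two terms contribute to $\nabla\Phi(x)-\nabla\Phi(x')$.
\end{proof}

In both constructions the values $f_k$ are bounded. After a large constant is added to $f$, we therefore have $\eta_k=0.9$ and $Q_k\le10$ for all $k$, and we assume this from the outset. Since $f_k\le C_k$, the choice $f_{k+1}=f_k-10D_k$ then satisfies \eqref{W1}.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{th:lower}
Fix $\nu\in(0,1]$ and the parameters of the algorithm. There are $c,\kappa_0>0$ with the following property. Whenever $\kappa\ge\kappa_0$ and $\Delta\ge212\,\eps^2/\xi_1$, there exist a dimension $n$, a function $f$ satisfying \eqref{holder} on all of $\R^n$ with $f_0-\inf f\le\Delta$, and a run of
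\[
N\ge c\,\Delta\,(L/\eps)^{2/\nu}
\]
iterations, each of which has $\|g_k\|=2\eps$ and $g_{k+1}^Ts_k=0$.
\end{theorem}

\begin{proof}
Put $G=2\eps$, $K=20+32c_*$ and $r=(KG/L)^{1/\nu}$. The ratio $G/r$ is a fixed multiple of $\kappa$. Choose $\kappa_0$ so that $2G/r>\xi_2$ and $(G/(\xi_1r))^2\ge m$. Let
\[
J=\Big\lfloor\Big(\frac G{\xi_1r}\Big)^2\Big\rfloor+1,\qquad P=\Big\lfloor\frac{\xi_1\Delta}{53G^2}\Big\rfloor\ge1,\qquad N=PJ,\qquad n=2J .
\]
Then $N\ge\Delta/(106\,\xi_1r^2)$, which is the claimed order.

\emph{(i) The run.} Number the coordinates from $0$ to $2J-1$ and let $x_0=0$. For $k=qJ+i$ with $0\le i<J$, set
\[
g_k=-Ge_{k\bmod 2J},\qquad d_k=-(g_{qJ}+\dots+g_k),\qquad s_k=r\,d_k/\|d_k\| .
\]
The gradient $g_k$ is orthogonal to the preceding $m\le J$ directions. So no RQN phase begins, no acceleration is tried, and \eqref{W2} holds. Moreover,
\[
s_k^Ty_k=D_k=\frac{Gr}{\sqrt{i+1}},\qquad\frac{\|y_k\|^2}{s_k^Ty_k}\ge\frac{2G}r>\xi_2,\qquad\frac{g_{k+1}^Ty_k}{d_k^Ty_k}=1 .
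\]
Hence \eqref{test1} always fails, and \eqref{test2} holds at iteration $k+1$ exactly when $i+1\le J-1$. The algorithm takes $d_{k+1}=-g_{k+1}+d_k$ in that case, and $d_{k+1}=-g_{k+1}$ when $i+1=J$. These are the prescribed directions.

\emph{(ii) The function.} Let $w=e_0+e_J$, so that $w^Ts_k=D_k/G$. Let $\psi(0)=0$, and let $\psi'$ equal $-10G$ up to $w^Tx_N$, rise linearly to $0$ over an interval of length $r$, and vanish afterwards. The steps have nonnegative coordinates, so the points $x_0,\dots,x_N$ are at mutual distance at least $r$. Apply Lemma \ref{lem:bump} with these centers, radii $r/2$, $\varphi_k=0$ and $v_k=g_k+10Gw$, so that $\|v_k\|\le16G$. The function $f(x)=\psi(w^Tx)+\Phi(x)+\mathrm{const}$ satisfies $g(x_k)=g_k$ and $f_{k+1}=f_k-10D_k$. Furthermore,
\[
\|g(x)-g(x')\|\le KG\min\{1,\|x-x'\|/r\}\le L\|x-x'\|^\nu .
\]
Finally, the $D_k$ of one block of $J$ iterations add up to at most $2Gr\sqrt J\le4G^2/\xi_1$, and $Gr\le G^2/\xi_1$. Therefore
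\[
f_0-\inf f\le10\sum_{k<N}D_k+5Gr+8Gr\le53PG^2/\xi_1\le\Delta. \qedhere
\]
\end{proof}

\begin{remark}
This run uses no optional restart. Adaptive restarts such as that of \cite{DK13} respond to nearly quadratic behavior, and here the indicator $|2(f_{k-1}-f_k+g_k^Ts_{k-1})/s_{k-1}^Ty_{k-1}-1|$ of \cite{SLL} equals $19$ throughout. A restart every $n$ iterations would not change the run either. In contrast, if the number of consecutive HS iterations is capped by a constant independent of $n$, part (i) of the proof of Theorem \ref{th:upper} gives the order $\eps^{-1-1/\nu}$ of gradient descent.
\end{remark}

\subsection{Necessity of Condition (B)}

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal F_\omega$ be the class of functions that are bounded below and satisfy $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$ on $\R^n$. If $\omega(t)/t$ is bounded, then (A) applies. The next theorem treats every other $\omega$. We write $\bar\sigma=\infty$ when \eqref{W3} is not imposed.

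\begin{theorem}\label{th:iff}
Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. Let $n=m\ge3$, $l\ge4$ and $\bar\sigma\in(0,\infty]$. Then \eqref{lim} holds for all $f\in\mathcal F_\omega$ and all infinite runs satisfying \eqref{W3} if and only if
\[
\bar\sigma<\infty\quad\text{and}\quad\mu_{\max}<\upsilon .
\]
\end{theorem}

The values $m=\min\{n,11\}$ and $l=\max\{m^2,20\}$ used in \cite{SLL} meet these hypotheses for $3\le n\le11$.

\begin{proof}
Sufficiency is Theorem \ref{th:main}(B). For necessity we construct a run with $\limsup\|g_k\|>0$ in each of two cases:
\[
\text{Case I: }\ \mu_{\max}\ge\upsilon;\qquad\qquad\text{Case II: }\ \mu_{\max}<\upsilon\ \text{ and }\ \bar\sigma=\infty .
\]
In both, very short steps at small gradients make $H_k$ ill-conditioned. The run can then visit a point with a large gradient and leave it with almost no decrease.

\emph{(i) Setting.} Choose $h>0$, and put $\gamma=\upsilon h$ and $\varrho=h/(4\sqrt n)$. We take $h$ so small that
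\begin{equation}\label{hsmall}
h^2\le\hat\tau,\qquad2\gamma h<\varsigma,\qquad10\gamma h/\varrho+2\gamma\le\omega(\varrho)/(2c_*).
\end{equation}
This is possible because the left side of the last inequality is a fixed multiple of $\varrho$. Let $\sigma'=\min\{\sigma,\bar\sigma\}$ and $w=e_1+\dots+e_n$.

There will be two kinds of steps. An \emph{ordinary} step has length $h$ and $f_{k+1}=f_k-10D_k$. A \emph{tiny} step is much shorter and has $f_{k+1}=f_k$. An ordinary step with $k\ge1$ satisfies \eqref{W1} and leaves $C_{k+1}>f_{k+1}$. So one or two tiny steps after it also satisfy \eqref{W1}, provided their predicted decreases are small enough. We shall arrange that
\begin{equation}\label{req}
\|g_k\|\le2\gamma,\qquad\sum_kD_k\le\gamma h,\qquad w^Ts_k\ge\tfrac34h\ \text{ for ordinary steps.}
\end{equation}
By \eqref{hsmall}, acceleration is then never tried and \eqref{mu} always applies. Note that $\pi_k<0$ for an ordinary step with $\alpha_k>2$, that $\pi_k=0$ for a tiny step with $\alpha_k\neq2$, and that $\mu_{k+1}$ does not depend on $g_{k+1}$.

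\emph{(ii) The start.} For $0\le k<n$ take $g_k=-\tau_ke_{k+1}$ and $s_k=he_{k+1}$, with small $\tau_k\in(0,\xi_1h)$. Tests \eqref{test1} and \eqref{test2} fail, and $g_k$ is orthogonal to the earlier directions, so these are gradient steps. At $k=n$ the stored subspace is $\R^n$. An RQN phase begins and never ends, and by orthogonal invariance we may take $Z=I$.

For $k\ge n$ continue with $g_k=-\tau_ke_1$, $s_k=he_1$ and $0<\tau_{k+1}\le\sigma'\tau_k$. The matrices stay diagonal with entries at most $\max\{1,1/\upsilon\}$. Hence $d_k$ is a positive multiple of $e_1$, and $\alpha_k>2$ if $\tau_k$ is small. After finitely many such steps $\mu_k=\mu_{\max}$. In Case I every later step will have $\pi_k\le0$, so this value is kept.

\emph{(iii) Steering.} Suppose that $s_k$ has been chosen. Let $H^\circ$ be the matrix that \eqref{update} returns for $g_{k+1}=0$, in which case $s_k^T\bar y_k=D_k+\mu_{k+1}\|s_k\|^2$. If this number differs from $\upsilon\|s_k\|^2$, then $H_{k+1}$ is continuous in $g_{k+1}$ at $0$. This is always so in Case I. In Case II it is so for every ordinary step with $D_k<(\upsilon-\mu_{\max})h^2$.

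To \emph{steer to} a coordinate vector $e$ means to put $g_{k+1}=-\tau(H^\circ)^{-1}e$ with a small $\tau>0$. As $\tau\downarrow0$, we have $H_{k+1}\to H^\circ$ and $d_{k+1}/\tau\to e$. So for small $\tau$ we have $|g_{k+1}^Ts_k|\le\sigma'D_k$, and an ordinary step $s_{k+1}$ is arbitrarily close to $he$, with $\alpha_{k+1}>2$ and $D_{k+1}$ arbitrarily small.

From now on we take ordinary steps and steer to $e_1$, except during infinitely many \emph{episodes}. An episode starts after an ordinary step, at an index $j\equiv1\pmod l$. Then $H_j=I$, and every sufficiently small $g_j$ is admissible. Since $l\ge4$, no periodic reset affects $H_{j+1}$, $H_{j+2}$ or $H_{j+3}$. Each episode has its own small parameter $\theta\in(0,\gamma)$.

\emph{(iv) An episode in Case I.} Here $\mu=\mu_{\max}$. After $\theta$ we choose $\Lambda$ large, then $t$ small, then the steering parameter $\tau$ small. Put $g_j=-\Lambda te_3$, take the tiny step $s_j=te_3$, and steer to $e_1$. The corresponding matrix is
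\[
H^\circ=I-e_3e_3^T+\frac{e_3e_3^T}{\Lambda+\mu},
\]
which does not depend on $t$. Take an ordinary step $s_{j+1}$, and let $g_{j+2}$ be the orthogonal projection of $\gamma e_3-\theta e_2$ onto $s_{j+1}^\perp$. The pair passes the test in \eqref{update} because $\mu\ge\upsilon$.

The direction $d_{j+2}$ depends continuously on $(H_{j+1},s_{j+1},g_{j+1})$, and this triple can be brought arbitrarily close to $(I-e_3e_3^T,\,he_1,\,0)$. At that limit $g_{j+2}=\gamma e_3-\theta e_2$ and $\bar y_{j+1}=\mu he_1+g_{j+2}$, and \eqref{update} gives
\[
d_{j+2}=\theta\Big(e_2+\frac{\theta}{\mu h}e_1\Big),\qquad a_{j+2}<\theta .
\]
Thus we can achieve $\gamma/2\le\|g_{j+2}\|\le2\gamma$, while the ordinary step $s_{j+2}$ has $\alpha_{j+2}>2$, $w^Ts_{j+2}\ge\frac34h$ and $D_{j+2}\le\theta h$. We end the episode by steering to $e_1$. All its steps satisfy $|g_{k+1}^Ts_k|\le\sigma'D_k$.

\emph{(v) An episode in Case II.} After $\theta<(\upsilon-\mu_{\max})h$ we choose $z$ large, then $\lambda$ large, then $t$ small, then $\tau$ small. The letter $\mu$ denotes the parameter of the update at hand, and all estimates are uniform for $\mu\in[\mu_{\min},\mu_{\max}]$. All vectors lie in $\mathrm{span}\{e_1,e_2\}$. This plane is invariant under the matrices, and we restrict them to it. Put
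\[
g_j=-te_1,\qquad s_j=te_1,\qquad g_{j+1}=\lambda t(e_1+ze_2)-(1+\mu)te_1 .
\]
This tiny step satisfies \eqref{W2} because $g_{j+1}^Ts_j>0$. We have $\bar y_j=\lambda t(e_1+ze_2)$, and so
\[
H_{j+1}=uu^T+\lambda^{-1}e_1e_1^T,\qquad u=e_2-ze_1 .
\]
In the following estimates the constants may depend on $z$, but not on $\lambda$ or $t$. Since $H_{j+1}\bar y_j=s_j$, we have $\|H_{j+1}g_{j+1}\|=O(t)$. Also $g_{j+1}^TH_{j+1}g_{j+1}\ge(\lambda-1-\mu)^2t^2/\lambda$. Hence $a_{j+1}\ge c\lambda t$ for some $c>0$ and all large $\lambda$.

Take a second tiny step $s_{j+1}$, of length $2t$. For $g_{j+2}=0$ we get $s_{j+1}^T\bar y_{j+1}\ge2c\lambda t^2>\upsilon\|s_{j+1}\|^2$, so steering is possible. We also get $u^T\bar y_{j+1}=O(t)$, because $u$ is orthogonal to $e_1+ze_2$. Consequently $u^TV_{j+1}e_1=-z+O(1/\lambda)$, and for large $\lambda$
\[
\Theta:=e_1^TH^\circ e_1\ge(u^TV_{j+1}e_1)^2\ge z^2/2 .
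\]

Steer to $e_2$, take an ordinary step $s_{j+2}$, and put $g_{j+3}=\gamma e_2-\theta e_1$. Condition \eqref{W2} holds because $g_{j+3}^Ts_{j+2}>0$. In the limit $\tau\downarrow0$ we have $s_{j+2}=he_2$ and $\bar y_{j+2}=be_2-\theta e_1$, where $b=\gamma+\mu h>\upsilon h$. So the test in \eqref{update} holds strictly. With $v=e_1+(\theta/b)e_2$, the limits of the matrix and the direction are
\[
H_{j+3}=\Theta vv^T+\frac hb\,e_2e_2^T,\qquad d_{j+3}=\frac hb\big(\Theta\theta\mu\,v-\gamma e_2\big).
\]
As $z\to\infty$, the normalized direction approaches $v/\|v\|$, whose slope is $\theta\mu h/(b\|v\|)<\theta/2$. Thus we can achieve that the ordinary step $s_{j+3}$ has $w^Ts_{j+3}\ge\frac34h$ and $D_{j+3}\le\theta h$, while $\gamma\le\|g_{j+3}\|\le2\gamma$. We end the episode by steering to $e_1$.

\emph{(vi) The function.} In both cases each $D_k$ can be made as small as we wish, so \eqref{req} can be met. Call the two or three endpoints of the tiny steps of an episode a \emph{cluster}. Its points are at mutual distance at least $t$ and lie within $3t$ of $x_j$. Their gradients are bounded by a multiple of $t$, with a factor that is fixed before $t$ is chosen. Since $\omega(t)/t\to\infty$, we may require in each episode that
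\begin{equation}\label{tsmall}
8t\le\varrho,\qquad\|g_k\|\le\omega(t/2)/(2c_*)\ \text{ on the cluster.}
\end{equation}

Let $f_\infty=\lim f_k$, so that $0\le f_k-f_\infty\le10\gamma h$. We apply Lemma \ref{lem:bump} twice. For $\Phi_1$ the centers are $x_0$ and the points reached by ordinary steps, and the radius is $\varrho$. From one center to the next, $w^Tx$ grows by at least $h/2$, so the balls are disjoint and locally finite. The data are $\varphi_k=f_k-f_\infty$ and $v_k=g_k$, except that $v_j=0$ at the start of an episode. Then $\Phi_1$ is constant within distance $4t$ of such a point $x_j$. For $\Phi_2$ the centers are the points of the clusters, the radii are the corresponding values $t/2$, and the data are $\varphi_k=0$ and $v_k=g_k$.

The bounded function $f=f_\infty+\Phi_1+\Phi_2$ has the prescribed values and gradients. By concavity and monotonicity, $\omega(r)\min\{1,d/r\}\le\omega(d)$ for all $r,d>0$. So \eqref{hsmall} and \eqref{tsmall} show that $\nabla\Phi_1$ and $\nabla\Phi_2$ each have modulus of continuity $\omega/2$. Hence $f\in\mathcal F_\omega$. Every episode contains an iterate with $\|g_k\|\ge\gamma/2$, and \eqref{lim} fails.
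\end{proof}

\section{Conclusions}\label{sec:end}

RL\_SMCG finds approximately stationary points whenever the objective is bounded below and its gradient is uniformly continuous. For the whole sequence of gradients to tend to zero, Lipschitz continuity is needed at most where the gradient is small. It can be dropped for convex objectives. On the full class of objectives with a given non-Lipschitz concave modulus, it can be dropped exactly when the curvature condition is two-sided and $\mu_{\max}<\upsilon$, with necessity shown for $n=m\ge3$. For H\"older gradients the worst-case iteration count has the order $(L/\eps)^{2/\nu}$, and the loss relative to gradient descent is due to the HS iterations.

The examples have a limited scope. They use the freedom to choose any step admitted by the line search conditions, and a particular line search code need not return those steps. The dimension in Theorem \ref{th:lower} grows like $\kappa^2$, and the iterates in Theorem \ref{th:iff} are unbounded. We have not determined whether the same behavior occurs in fixed dimension and on bounded level sets, respectively.

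\end{document}
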